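# One Quantifier per Priority: Lexicographic MDPs under Model Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing the continuity axiom from the reward hypothesis leads to rewards that are lexicographically ordered $d$-vectors. In a known finite Markov Decision Process (MDP), the number $d$ hardly matters: planning takes $d$ linear programs, and a scalar reward can be fitted to the answer. We show that it matters once the agent is unsure which of two finite MDPs it faces. For every lexicographic Markov preference of dimension $d$ with rational parameters and a non-terminal event, deciding whether an action is Bayes-optimal is then $\Pi^0_d$-complete. With three MDPs, the sets of values of a prior weight in $(0,1)$ on which an action can be optimal are exactly the $\Pi^0_d$ sets.

It follows that no priority level can be removed. On one fixed problem, no objective with fewer than $d$ levels reproduces the optimal values even approximately, although it may be history-dependent, nonlinear, noncomputable, and continuously tuned to the prior. Passing to a limit of such objectives, as penalty methods do, saves exactly one level.

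## 1 Introduction

The claim that scalar reward is enough (Silver et al., 2021) has two readings. One is that a scalar reward can express the designer's preferences. The other is that, for each task, some scalar reward produces the behavior the designer wants. Objections based on safety (Vamplew et al., 2022) concern both readings, but axiomatic arguments address only the first.

Shakerinava, Ravanbakhsh and Oberman (2025) give such an argument. Putting safety strictly first violates the continuity axiom and leads them to Lexicographic MDPs (LMDPs), which have $d$-dimensional rewards and triangular discount matrices. They show that the basic theory of optimal policies survives. They also note that scalar rewards may still suffice for a fixed task, and that lexicographic optimization remains difficult. This leaves open what the dimension means for behavior. *Can $d$ priorities be replaced by fewer, and what does each one cost?*

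For a known finite environment the answer is easy. One solves the levels in order and then penalizes the suboptimal actions with a scalar reward. A learning agent, however, does not know its environment. Its uncertainty is one more lottery, which its preference already ranks.

We answer both questions in the simplest such setting, where the environment is one of two or three given finite MDPs. *Each priority adds exactly one quantifier to the description of optimal behavior.* This holds for every preference in the class, whatever its rewards and discount matrices. Table 1 lists the consequences.

| | $d=1$ | $d=2$ | $d\ge 3$ |
|---|---|---|---|
| Deciding whether an action is optimal | $\Pi^0_1$-complete | $\Pi^0_2$-complete | $\Pi^0_d$-complete |
| Approximating the optimal value vector | computable | $0'$ | $0^{(d-1)}$ |
| Finding a policy that loses at most $\epsilon$ on each objective | computable | computable | $0^{(d-2)}$ |
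| Levels needed by a replacement objective | 1 | 2 | $d$ |
| Levels needed by a convergent sequence of objectives | 1 | 1 | $d-1$ |

**Table 1:** The cost of $d$ priorities under model uncertainty. The symbol $0^{(i)}$ is the $i$-th iterate of the halting problem. Every entry has matching upper and lower bounds.

### 1.1 Outline and Summary of Results

After discussing earlier work (Section 2) and fixing notation (Section 3), we state the characterization of optimal actions (Section 4). Its proof uses value differences to build a recurrent network in which each level can query the preceding level infinitely often (Section 5). We then show that the dimension cannot be reduced (Section 6) and determine what can be approximated (Section 7). A natural preference with infinitely many levels lies beyond the whole arithmetical hierarchy (Section 8). Sections 9 and 10 give limitations and conclusions. The proofs are in Appendix A.

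## 2 Related Works

**Axioms for Reward.** Pitis (2019), Shakerinava and Ravanbakhsh (2022), and Bowling et al. (2023) derive Markov rewards from expected utility axioms. Hausner (1954) obtains lexicographic utilities without continuity, and Russell (2020) treats countable lotteries. We use the sequential model of Shakerinava et al. (2025).

**Lexicographic Decision-Making.** Algorithms for prioritized objectives appear in Gábor et al. (1998) and Skalse et al. (2022), and, under partial observability, in Wray and Zilberstein (2015). Main and Randour (2025) show that randomization does not help for lexicographic expected payoffs. Suitable weights replace priorities in linear programs (Sherali and Soyster, 1983), and Hajieghrary et al. (2026) characterize such weights in convex control problems. Theorem 2 rules out this type of replacement under model uncertainty.

**Model Uncertainty and Computability.** Finite families of MDPs are studied by Raskin and Sankur (2014) and Chatterjee et al. (2025), and, with a prior, by Bordais and Raskin (2026). They admit value approximation algorithms for objectives where general partially observable models do not (Madani et al., 2003).

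The closest classification is that of Leike and Hutter (2015), who locate scalar-reward agents in the first four levels of the arithmetical hierarchy. Their lower bounds turn a tie between actions into a quantifier, an idea we also use. Their environments are arbitrary semicomputable processes. For computable environments, which include ours, they find that scalar optimal policies are limit computable and that near-optimal ones are computable. We reach every level of the hierarchy with finite environments by varying only the number of priorities.

**Computing with Value Functions.** Balaji et al. (2019) simulate counter programs by value iteration, using offsets to remove subtraction. Piribauer and Baier (2023) encode linear recurrences in differences of values. Siegelmann and Sontag (1994, 1995) simulate machines by piecewise linear networks and store oracles in the digits of real numbers. Our base case $d=1$ builds on these ideas. The contribution here is the passage from each level to the next, the resulting exact characterization, and its consequences for reward design. Asarin and Maler (1998) found an analogous link between geometric dimension and the arithmetical hierarchy in hybrid systems, through a different mechanism.

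## 3 Background

### 3.1 Lexicographic Markov Preferences

Let $\mathcal E$ be a finite set of events and $\mathcal E^*$ the set of finite event sequences. A *lexicographic Markov preference* compares expected utility vectors in $\mathbb R^d$ by their first differing coordinate. The empty sequence has utility $0$, and

$$u(e\cdot\tau)=r(e)+\Gamma(e)\,u(\tau). \tag{1}$$

Each $\Gamma(e)$ is either lower triangular with positive diagonal, or zero. In the second case $e$ is *terminal*.

**Assumption 1.** The entries of $r$ and $\Gamma$ are rational, some event $e_0$ is not terminal, and $u(\mathcal E^*)$ spans $\mathbb R^d$.

The spanning condition says that no coordinate is redundant. Outside Section 8, we fix an arbitrary preference satisfying Assumption 1. We write $G=\Gamma(e_0)$ and $\gamma_i=G_{ii}>0$. Multiplication by $G$ preserves strict lexicographic inequalities. The standard basis vectors are $\mathbf e_1,\dots,\mathbf e_d$.

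**Example 1.** Take an unsafe terminal event with reward $(-1,0)$, and a safe event with reward $(0,1)$ and multiplier $\left(\begin{smallmatrix}1&0\\1&1/2\end{smallmatrix}\right)$. This is a Safety First preference in the sense of Shakerinava et al. (2025, Section 6). It satisfies Assumption 1 with $d=2$.

### 3.2 Arithmetical and Borel Hierarchies

Consider a finite product of copies of $\mathbb N$ and real intervals. A subset is $\Sigma^0_1$ if it is a computably enumerable union of rational open boxes. A set is $\Pi^0_i$ if its complement is $\Sigma^0_i$. A set is $\Sigma^0_{i+1}$ if it is obtained from a $\Pi^0_i$ set by existential quantification over $\mathbb N$. Allowing arbitrary open sets at the first level gives the Borel classes $\boldsymbol\Sigma^0_i$ and $\boldsymbol\Pi^0_i$, which make no reference to computation.

We use the following standard facts for $i\ge1$ (Rogers, 1967; Moschovakis, 2009).

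- **(H1)** A subset of $\mathbb N$ is $\Sigma^0_i$ exactly when it is enumerable with oracle $0^{(i-1)}$. There is a $\Sigma^0_i$-complete set. It is Turing equivalent to $0^{(i)}$ and is not $\Pi^0_i$.
- **(H2)** Some $\Sigma^0_i$ subset of $(0,1)$ is not $\boldsymbol\Pi^0_i$.

For (H2), take an open subinterval if $i=1$. Otherwise take the diagonal of a universal set, placed on a computable Cantor set.

## 4 Optimal Actions under Model Uncertainty

Fix a rational $\kappa\in(0,1]$ with $\kappa\,\Gamma_{ii}(e)<1$ for all $e$ and $i$. An *environment* has finitely many states and actions, an initial state, and rational transition probabilities $P(s',e\mid s,a)$ of total mass at most $\kappa$. The missing mass ends the episode. Discounted preferences allow $\kappa=1$. Taking $\kappa<1$ covers Example 1 and makes every episode finite almost surely.

**Definition 1.** A *problem* is a list $P_0,\dots,P_{m+1}$ of environments, $m\ge0$, with the same states, actions and initial state. A *prior* is a vector of positive weights $w=(1,x,y_1,\dots,y_m)$. One environment is drawn with probability proportional to its weight and then stays fixed. The agent observes all states and events, but not the draw.

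Let $\mathcal P$ be the set of randomized history-dependent policies. It is a countable product of simplices, hence compact. Let $V^\pi(w)\in\mathbb R^d$ be the expected utility of $\pi$.

In the norm $\max_i t^i|v_i|$ with $t>0$ small, $\kappa\max_e\|\Gamma(e)\|<1$. The series defining $V^\pi(w)$ therefore converges geometrically, uniformly over problems, priors and policies. In particular, $V$ is bounded, continuous and computable in $(w,\pi)$.

Maximizing one coordinate at a time gives the optimal value $V^\star(w)$. Let $Q^\star(a)$ be the lexicographic maximum over policies that begin with $a$. The initial action $a$ is *optimal* if $Q^\star(a)=V^\star$. We write $\pi(a)$ for the probability that $\pi$ begins with $a$.

Our upper bound applies to a much wider class of objectives.

**Definition 2.** A *$k$-level surrogate* for a problem is a continuous function $U(w,\pi)\in\mathbb R^k$. Its *maximizers* at $w$ are the policies that lexicographically maximize $U(w,\cdot)$.

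**Lemma 1.** *Let $U$ be a $k$-level surrogate, and let $K=\{\pi:\pi(a\mid h)\ge p\}$ for a history $h$, an action $a$ and a rational $p\in[0,1]$. The set of priors at which some maximizer lies in $K$ is $\boldsymbol\Pi^0_k$.*

*If $U$ is computable, this set is $\Pi^0_k$, uniformly in the problem, $U$ and $K$. In that case, coordinate $i$ of the maximum at a rational prior is uniformly computable from $0^{(i-1)}$.*

Appendix A.1 contains the proof. Our main theorem says that every $d$-dimensional preference exhausts this bound.

> **Theorem 1 (Dimension Theorem).** *Let the preference satisfy Assumption 1.*
>
> *(a) In every problem, the priors at which a given action is optimal form a $\Pi^0_d$ set, uniformly in the problem.*
>
> *(b) Conversely, from any $\Pi^0_d$ set $C\subseteq(0,1)^m$ one can compute a problem with $m+2$ environments and an action $b$ such that, for all $x>0$ and $y\in(0,1)^m$,*
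> $$b\text{ is optimal at }(1,x,y)\iff y\in C.$$
>
> *(c) With two environments and any fixed rational prior, deciding whether an action is optimal is $\Pi^0_d$-complete.*

The proof is completed in Appendix A.6. The hard instances in (c) do not rely on a finely chosen prior: the action is optimal either at every prior or at none. All constructed environments have at most two actions per state, and those within one problem have identical transition supports.

Part (c) gives the dimension a meaning that does not mention utility functions. It is the level of the arithmetical hierarchy at which the preference's decision problem is complete.

## 5 Computing with Priorities

The following example shows what a lower priority can learn from a higher one.

**Example 2.** Suppose two actions have values $(f,0)$ and $(0,1)$, where $f\ge0$. The optimal value is $(f,\mathbb 1[f=0])$. An arbitrarily small first-level quantity thus produces a full bit at the second level. If $f$ is a discounted reward for the halting of a program, this bit says whether the program runs forever.

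To repeat this step, the next level must collect infinitely many such bits and compute with them. Apart from a finite state, the only memory available is the posterior odds $x$ of $P_1$ against $P_0$. We use $x$ in two ways. Multiplication by $4$ advances a clock, while multiplication by $3$ modulo powers of $2$ moves between questions.

Throughout this section, functions are defined on $(0,\infty)\times Y$, where $Y=(0,1)^m$. The argument $y$ never changes and is usually suppressed. A function is *tame* if $\sup|f|/(1+x)<\infty$. We write $[v]_+$ for the lexicographic maximum of $v$ and $0$, and $v^+$ for the ordinary coordinatewise positive part.

**Definition 3.** A *network* is a finite system of equations for $\mathbb R^d$-valued functions $D^k$, called *units*:

$$D^k(x)=\Big[\ell^k(x)+G\sum_{j\in J_k}c_j\,D^{k_j}(\lambda_jx)\Big]_+ . \tag{2}$$

Here $\ell^k$ is a rational affine function of $(x,y)$, the $c_j$ are nonzero rationals, and the $\lambda_j$ are positive rationals. Each unit must satisfy

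$$\sum_{j\in J_k}|c_j|\max(1,\lambda_j)\le\kappa/2. \tag{3}$$

A *signal* is a finite sum $\ell(x)+\sum_jc_jD^{k_j}(\lambda_jx)$ of the same kind, without restriction (3).

**Lemma 2.** *Every network has a unique tame solution, with a computable tameness bound. From any signal $D$ one can compute a problem with two initial actions $a,b$, and a rational $\eta>0$, such that at each prior $(1,x,y)$ with $y\in Y$,*

$$Q^\star(a)-Q^\star(b)=\frac{\eta\,G\,D(x,y)}{1+x+\sum_jy_j}. \tag{4}$$

Let $\mathcal F_i$ be the set of real functions $f$ for which some signal $D$ satisfies $D_1=\dots=D_{i-1}=0$ and $D_i=f$. We call $D$ a *witness* for $f$. Its later coordinates are unrestricted, which lets us handle nondiagonal $G$. All constructions below are effective on witnesses.

**Lemma 3.** *Let $1\le i\le d$.*

*(a) $\mathcal F_i$ contains the rational affine functions. It is closed under rational linear combinations, $\max$, $\min$, and substitutions $x\mapsto\lambda x$ with $\lambda$ a positive rational.*

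*(b) Let $h\in\mathcal F_i^n$, let $A_1,\dots,A_p$ be rational $n\times n$ matrices, and let $\lambda_1,\dots,\lambda_p$ be positive rationals. For every small enough rational $\rho>0$, the equation*
$$g(x)=\Big(h(x)+\rho\sum_lA_l\,g(\lambda_lx)\Big)^+$$
*has a unique tame solution, and this solution lies in $\mathcal F_i^n$.*

*(c) If $i<d$ and $f\in\mathcal F_i$, then $\mathbb 1[f\ge0]\in\mathcal F_{i+1}$.*

Parts (a) and (b) suffice to run a program within one level. Put $W=[1,2)$.

**Lemma 4.** *Let $\xi\in\mathcal F_i^p$, and let $O\subseteq\mathbb R^p$ be $\Sigma^0_1$. There is a nonnegative $f\in\mathcal F_i$ such that, on $W\times Y$, we have $f>0$ exactly when $\xi\in O$.*

Part (c) then adds one quantifier per level. Assign to question $n\ge0$ the interval $I_n=(1+2^{-n-1},\,1+2^{-n})$.

**Proposition 1.** *Let $1\le i\le d$.*

*(a) From a $\Sigma^0_i$ set $S\subseteq\mathbb N\times Y$ one can compute a nonnegative $f\in\mathcal F_i$ such that, for $x\in I_n$, we have $f(x,y)>0\iff(n,y)\in S$.*

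*(b) From a $\Sigma^0_i$ set $B\subseteq Y$ one can compute a nonnegative $f\in\mathcal F_i$ such that, for all $x>0$, we have $f(x,y)>0\iff y\in B$.*

These four statements are proved in Appendices A.2–A.5.

## 6 No Priority Can Be Removed

Definition 2 gives a reward designer considerable freedom. It includes discounted sums of arbitrary bounded rewards, which may depend on the entire history and on the hidden environment. It therefore includes reward machines and other state augmentations. It also includes continuous nonlinear functions of such sums, with parameters that vary continuously with the prior. A constrained MDP with any finite number of constraints $U_j\ge c_j$ is a 2-level surrogate, whose first level is $-\sum_j(c_j-U_j)^+$.

Call a policy *$\epsilon$-close* if $\|V^\pi-V^\star\|_\infty\le\epsilon$.

> **Theorem 2 (Irreducibility Theorem).** *Let $d\ge2$. There are $\epsilon_0>0$ and a problem with three environments for which (a) and (b) hold.*
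>
> *(a) If all maximizers of a $k$-level surrogate are $\epsilon_0$-close at every prior, then $k\ge d$.*
>
> *(b) Let $U^{(1)},U^{(2)},\dots$ be $k$-level surrogates. Suppose that at each prior, all maximizers of $U^{(n)}$ are $\epsilon_0$-close once $n$ is large enough. Then $k\ge d-1$.*
>
> *In every problem, $d$ levels suffice in (a) and $d-1$ levels suffice in (b).*
>
> *(c) There is also a problem with two environments and the uniform prior for which every computable $U:\mathcal P\to\mathbb R^k$ with $k<d$ has a maximizer that is not optimal.*

Appendix A.8 contains the proof. Parts (a) and (b) hold however much computing power the designer has. Part (c) applies when the environments and the prior are all fixed and known.

The theorem separates the three approaches compared by Shakerinava et al. (2025, Appendix B): penalties, constraints and priorities. With two priorities, increasing penalties recover the optimum in the limit. With three, no sequence of scalar surrogates does so at all priors, and no single constrained surrogate does either. With four, sequences of constrained surrogates also fail.

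## 7 Approximation

A designer may not mind exceeding an optimal coordinate. Call a policy *$\epsilon$-adequate* if $V_i^\pi\ge V_i^\star-\epsilon$ for every $i$. In the next theorem, the input is a problem, a rational prior and a rational $\epsilon>0$.

> **Theorem 3 (Approximation Theorem).**
>
> *(a) The vector $V^\star$ can be approximated within $\epsilon$ using $0^{(d-1)}$, and every oracle for this task computes $0^{(d-1)}$.*
>
> *(b) For $d\ge2$, an $\epsilon$-adequate policy can be found using $0^{(d-2)}$, and every oracle for this task computes $0^{(d-2)}$.*
>
> *Each lower bound holds for one fixed pair of environments and one fixed $\epsilon$, with only the prior as input.*

Appendix A.9 contains the proof. The Safety First preference thus lies at a boundary. One can compute a policy that is nearly as safe and nearly as rewarding as the optimal one, although one cannot estimate the optimal reward. After a third priority is added, even the first task is undecidable.

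## 8 Infinitely Many Priorities

We have taken finite dimension as an assumption. Theorem 3 of Shakerinava et al. (2025) derives it from completeness, transitivity, independence and memorylessness. That derivation needs an additional hypothesis, because Hausner's representation need not be finite-dimensional on the infinite set $\mathcal E^*$.

**Example 3.** Let $\mathcal E=\{\mathrm{ok},\dagger\}$, where $\dagger$ is a safety violation. For $i\ge1$, let $u_i(\tau)=-1$ if $\tau$ contains at least $i$ violations, and let $u_i(\tau)=0$ otherwise. Compare the sequences of expectations lexicographically. This agent first minimizes the probability of any violation, and it keeps avoiding violations after one has occurred.

The order is complete and transitive, and it satisfies independence. Prefixing $\mathrm{ok}$ leaves $u$ unchanged, while prefixing $\dagger$ maps it to $(-1,u_1,u_2,\dots)$. Both preserve the order, so memorylessness holds. Distinct distributions of the violation count are never indifferent, so there is no finite-dimensional linear representation.

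**Corollary 1.** *For the preference in Example 3, one can compute from any sentence of first-order arithmetic a problem with two environments in which a designated action is optimal exactly when the sentence is true.*

Appendix A.10 contains the proof.

## 9 Limitations and Future Work

These are worst-case results. The constructed environments contain many exact ties. Some ties are necessary, since lower priorities affect choices only when higher ones are tied, but we do not claim that typical applications are this hard. The results concern Bayes-optimal behavior, including the cost of learning. They do not prevent an agent from identifying its environment over many episodes and then acting optimally in it.

Theorem 2 requires surrogates to be continuous in the prior or computable. Some restriction is unavoidable, because a designer who already knows the optimal policy at each prior can reward imitation of it. We do not know whether the auxiliary environment in Theorem 1(b) can be removed. It would also be useful to find structural conditions on models under which ties remain decidable.

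## 10 Conclusion

Under uncertainty between finite models, the dimension of a lexicographic preference equals the logical complexity of acting on it. The same dimension determines how many levels a replacement objective needs and which forms of approximation are computable. Strict priorities therefore produce behavior that objectives with fewer levels cannot reproduce, at the cost of one quantifier each.

## A Proofs

### A.1 Proof of Lemma 1

Maximizing a continuous real function over $\mathcal P$ or $K$ gives a continuous function of the remaining arguments. This operation also preserves computability, since both sets are compact and have computable finite nets of every precision.

Let $v(w)$ be the lexicographic maximum of $U(w,\cdot)$. We claim that, uniformly in rational $q$,

$$\{v_i>q\}\in\boldsymbol\Sigma^0_i,\qquad\{v_i<q\}\in\boldsymbol\Sigma^0_{\max(1,i-1)}.$$

For $i=1$ this follows from continuity of $v_1$. For $i>1$, we show that $v_i(w)<q$ exactly when there are rationals $q_j<v_j(w)$, for $j<i$, such that

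$$\max_\pi\min\{U_1-q_1,\dots,U_{i-1}-q_{i-1},\,U_i-q\}<0. \tag{5}$$

If such rationals exist, evaluating at a lexicographic maximizer gives $v_i<q$. If none exist, the sets on which the minimum in (5) is nonnegative are nonempty and compact, and they decrease as $q_j\uparrow v_j$. A point in their intersection has $U_j\ge v_j$ for all $j<i$ and $U_i\ge q$. The first inequalities are successively forced to be equalities, so $v_i\ge q$.

Condition (5) is open in $w$. By induction, $\{v_i<q\}$ is therefore $\boldsymbol\Sigma^0_{i-1}$. Then $\{v_i>q\}=\bigcup_{q'>q}\{v_i\ge q'\}$ is $\boldsymbol\Sigma^0_i$, which proves the claim.

The same claim holds for the lexicographic maximum $v^K$ over $K$. No maximizer lies in $K$ exactly when $v^K\ne v$. Since $v^K\le_{\rm lex}v$, this is equivalent to $v_i^K<q<v_i$ for some $i\le k$ and some rational $q$. That is a $\boldsymbol\Sigma^0_k$ condition.

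If $U$ is computable, every step is effective. Both $v_i>q$ and $v_i<q$ are then enumerable from $0^{(i-1)}$ by (H1), so this oracle computes $v_i$. ∎

### A.2 Proof of Lemma 2

**Solving the network.** Suppose coordinates $1,\dots,i-1$ of all units have been determined. Since $G$ is lower triangular, these coordinates of every bracket in (2) are also determined. Coordinate $i$ of $[v]_+$ is $v_i$, $0$ or $v_i^+$, according as $(v_1,\dots,v_{i-1})$ is lexicographically positive, negative or zero. Each case is 1-Lipschitz in $v_i$.

We have $1+\lambda x\le\max(1,\lambda)(1+x)$. By (3), the equations for coordinate $i$ form a contraction of ratio at most $\gamma_i\kappa/2<1/2$ in the norm $\sup|f|/(1+x)$. Induction on $i$ gives existence, uniqueness and a computable bound.

We will use the following observation. If $D$ is a signal, then $[tGD]_+$ has the form (2) and satisfies (3) for small rational $t>0$. Appending it as a unit leaves the old units unchanged. Hence

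$$D\text{ is a signal}\implies[GD]_+\text{ is a signal}. \tag{6}$$

**Exits.** For $\tau\in\mathcal E^*$, consider a chain of single-action states that emits the events of $\tau$ in order. Before each event, it stops with probability $1-\kappa$. Let $v_\tau$ be its expected utility. By (1),

$$v_{\tau\cdot e}-v_\tau=\kappa^{|\tau|+1}\big(u(\tau\cdot e)-u(\tau)\big).$$

Thus the $v_\tau$ span $\mathbb R^d$. Choose $d$ chains whose values $v^1,\dots,v^d$ form a basis, together with the empty chain, of value $v^0=0$.

An *exit* is a group of transitions that emit $e_0$ and enter these chains with probabilities $\mu_0,\dots,\mu_d$ summing to $\kappa/2$. Its contribution to expected utility is

$$\tfrac\kappa2\,r(e_0)+G\sum_l\mu_lv^l.$$

These contributions fill a $d$-dimensional simplex. Fix a rational point $c^\circ$ and a rational $\sigma>0$ such that $c^\circ+[-\sigma,\sigma]^d$ lies in its interior. Every rational point of this cube is the contribution of an exit with positive rational probabilities.

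**The problem.** Write $\ell^k=\sum_\theta w_\theta\ell^{k,\theta}$, where $w=(1,x,y)$. Choose a rational $\eta_0>0$ with $\eta_0\|\ell^{k,\theta}\|_\infty\le\sigma$ for all $k,\theta$.

Each unit $k$ gets two states, $k^+$ and $k^-$. Actions $a_k$ and $b_k$ are available at $k^+$, and only $b_k$ is available at $k^-$. Their transitions are as follows.

- For each $j\in J_k$, both actions have a move that emits $e_0$. Its probability is $|c_j|\lambda_j$ in $P_1$ and $|c_j|$ in every other environment.
- Under $a_k$, move $j$ leads to $k_j^{\operatorname{sgn}c_j}$. Under $b_k$, it leads to $k_j^{-\operatorname{sgn}c_j}$.
- In $P_\theta$, action $a_k$ has an exit of contribution $c^\circ+\eta_0\ell^{k,\theta}$. Action $b_k$ has one of contribution $c^\circ$.

We duplicate states so that the index $j$ of the last move is observed. By (3), each action has total mass at most $\kappa$.

Let $\bar V_s(x)$ and $\bar Q(\cdot\,;x)$ be the optimal values computed with the unnormalized weights $(1,x,y)$. These functions are tame. After move $j$, the weights become $|c_j|(1,\lambda_jx,y)$.

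Continuations after different observations can be chosen independently, and the lexicographic order is preserved by addition, positive scaling and $G$. Each continuation can therefore be optimized separately. Put $E^k=\bar V_{k^+}-\bar V_{k^-}$. The immediate rewards of the moves cancel, leaving

$$\bar Q(a_k;x)-\bar Q(b_k;x)=\eta_0\ell^k(x)+G\sum_{j\in J_k}c_jE^{k_j}(\lambda_jx).$$

Randomizing the first action cannot improve on the better action, so $E^k=[\bar Q(a_k)-\bar Q(b_k)]_+$. Thus $E^k/\eta_0$ is a tame solution of (2), and it equals $D^k$.

Finally, append the unit $[tGD]_+$ and start at its positive state. Dividing by the total prior weight gives (4) with $\eta=t\eta_0$. ∎

### A.3 Proof of Lemma 3

**(a)** An affine function $f$ has witness $f\mathbf e_i$. Networks can be placed side by side, so signals are closed under rational linear combinations and the stated substitutions. If $D$ witnesses $f$, then $[GD]_+/\gamma_i$ witnesses $f^+$ by (6). Maxima and minima follow from positive parts.

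**(b)** For small $\rho$ the equation is a contraction on tame functions, so it has a unique tame solution $g$. Let $H^k$ witness $h_k$. Append the units

$$D^k(x)=\Big[G\Big(tH^k(x)+\frac{\rho}{\gamma_i}\sum_{l,k'}(A_l)_{kk'}D^{k'}(\lambda_lx)\Big)\Big]_+,\qquad k=1,\dots,n.$$

Condition (3) holds when the positive rationals $t$ and $\rho$ are small. For each $j<i$ in turn, zero solves the contraction for coordinate $j$ of the new units, so that coordinate vanishes. Coordinate $i$ then satisfies the equation for $g$ with $h$ replaced by $t\gamma_ih$. By positive homogeneity and uniqueness, $D^k_i=t\gamma_ig_k$.

**(c)** Let $D$ witness $f$. Compute a rational $R$ with $|D_{i+1}|<R(1+x)$, and put $E=D+R(1+x)\mathbf e_{i+1}$. Both $E$ and $E+\mathbf e_{i+1}$ are lexicographically positive where $f\ge0$, and both are negative where $f<0$. Hence

$$[G(E+\mathbf e_{i+1})]_+-[GE]_+=\mathbb 1[f\ge0]\,G\mathbf e_{i+1}.$$

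The left side is a signal by (6). Dividing it by $\gamma_{i+1}$ gives the required witness. ∎

### A.4 Proof of Lemma 4

Tameness gives a computable bound for $\xi$ on $W\times Y$. After a rational affine change of coordinates, we may assume that $\xi\in(0,1)^p$ there. We may also replace $O$ by its intersection with $(0,1)^p$. It is then a computably enumerable union of open boxes with dyadic endpoints in $(0,1)$.

**A program as a matrix iteration.** Counter programs can perform any computable enumeration (Minsky, 1967). Give such a program $2p$ extra registers $\underline v_j,\overline v_j$, with operations $v\leftarrow0$, $v\leftarrow v/2$ and $v\leftarrow(1+v)/2$. These operations can write any dyadic number in $[0,1)$. Let the program run forever. For each enumerated box, it writes the endpoints into these registers and passes through a *report* instruction.

Represent a counter value $n$ by $v=2^{-n}$. Incrementing halves $v$, decrementing a positive counter doubles it, and $(2v-1)^+$ is the indicator that the counter is zero. Represent the current instruction by indicator variables. Conditional updates use the identity

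$$qv=(v+2q-2)^+\qquad(q\in\{0,1\},\ v\in[0,2]).$$

Add coordinates that keep the constant $1$ and the input $\xi$. Also add an output coordinate, initially zero, which each step sets to

$$\Big(\min\big\{q_{\rm report},\ \min_j(\xi_j-\underline v_j),\ \min_j(\overline v_j-\xi_j)\big\}\Big)^+.$$

All stored coordinates are nonnegative, and one step uses only rational linear combinations and positive parts. Carry each signed intermediate quantity $v$ as the pair $(v^+,(-v)^+)$. A step then becomes a finite composition of maps $z\mapsto(A_lz)^+$.

Arrange the $A_l$ as the blocks of a cyclic block matrix $A$, so that the data pass through one layer per iteration while the other blocks are zero. We obtain

$$z_0=L(1,\xi)\ge0,\qquad z_{t+1}=(Az_t)^+,$$

where $L$ is a rational linear map. The output coordinate is positive at some time exactly when $\xi\in O$.

**Running it along the odds.** Let $\beta(x)=(\min\{1,\,2x-1,\,3-x\})^+$, and put

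$$h=L\big(\beta,\min(\beta,\xi_1^+),\dots,\min(\beta,\xi_p^+)\big).$$

For $x\in W$ we have $h(x)=z_0$, and $h(4^tx)=0$ for every integer $t\ne0$. By Lemma 3(b), the solution of

$$g(x)=\big(h(x)+\rho A\,g(x/4)\big)^+$$

has its coordinates in $\mathcal F_i$. We take $\rho$ small enough that $\rho\|A\|_\infty<1$.

Fix $x\in W$. For $t<0$, the vectors $g(4^tx)$ are bounded and satisfy $\|g(4^tx)\|_\infty\le\rho\|A\|_\infty\|g(4^{t-1}x)\|_\infty$. They are therefore zero. Positive homogeneity now gives $g(4^tx)=\rho^tz_t$ for $t\ge0$.

A second application of Lemma 3(b), to $f(x)=(g_{\rm out}(x)+\rho'f(4x))^+$, shows that

$$f(x)=\sum_{t\ge0}(\rho')^t\,g_{\rm out}(4^tx)$$

lies in $\mathcal F_i$. Its terms are nonnegative, so for $x\in W$ it is positive exactly when $\xi(x)\in O$. ∎

### A.5 Proof of Proposition 1

**(a)** For $i=1$, apply Lemma 4 with $\xi=(x,y)$ and $O=\bigcup_nI_n\times\{y:(n,y)\in S\}$.

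Assume the statement for some $i<d$, and let $S$ be $\Sigma^0_{i+1}$. Using a computable pairing function, write

$$(n,y)\in S\iff\exists l\ \ (\langle n,l\rangle,y)\notin S',$$

where $S'$ is $\Sigma^0_i$. Let $f'\in\mathcal F_i$ be the function for $S'$. By Lemma 3(c), $\mathcal F_{i+1}$ contains

$$\chi=\mathbb 1[-f'\ge0],\qquad\mathbb 1_W=\mathbb 1[x-1\ge0]-\mathbb 1[x-2\ge0].$$

The function $\chi$ takes values in $\{0,1\}$ everywhere. On $I_{\langle n,l\rangle}$, it equals $1$ exactly when $(\langle n,l\rangle,y)\notin S'$.

**Collecting the answers.** For $x\in W$, exactly one of $3x/2$ and $3x/4$ lies in $W$. Call it $Tx$. In the coordinate $\log_2x$, the map $T$ is rotation by the irrational number $\log_23$. Every forward orbit therefore visits every interval $I_n$.

For a small rational $\rho\le1/4$, Lemma 3(b) gives $\omega\in\mathcal F_{i+1}$ satisfying

$$\omega(x)=\Big(\chi(x)-3\big(1-\mathbb 1_W(x)\big)+\rho\,\omega(3x/2)+\rho\,\omega(3x/4)\Big)^+.$$

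Its solution is

$$\omega(x)=\sum_{t\ge0}\rho^t\chi(T^tx)\quad(x\in W),\qquad\omega(x)=0\quad(x\notin W). \tag{7}$$

Indeed, (7) is bounded by $4/3$ and satisfies the equation on $W$. Outside $W$, the expression in parentheses is at most $1-3+2/3<0$. Uniqueness proves (7).

**Reading the answers.** For $\alpha=(\alpha_0,\dots,\alpha_t)\in\{0,1\}^{t+1}$, put $s_\alpha=\sum_{j\le t}\alpha_j\rho^j$. Since $\rho\le1/4$, distinct strings of this length give sums at least $\rho^t$ apart. The part of (7) after term $t$ is at most $\rho^t/3$. Hence, for $x\in W$,

$$\chi(T^tx)=1\iff|\omega(x)-s_\alpha|<\rho^t/2\ \text{ for some }\alpha\in\{0,1\}^{t+1}\text{ with }\alpha_t=1.$$

Let $O$ be the set of triples $(x,y,z)$ for which there exist $n,l,t,j\in\mathbb N$ and $\alpha\in\{0,1\}^{t+1}$ with

$$x\in I_n,\qquad3^t2^{-j}x\in I_{\langle n,l\rangle},\qquad\alpha_t=1,\qquad|z-s_\alpha|<\rho^t/2.$$

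This set is $\Sigma^0_1$. The second condition forces $3^t2^{-j}x=T^tx$. Thus, for $x\in I_n$, the triple $(x,y,\omega(x,y))$ lies in $O$ exactly when the orbit of $x$ visits some $I_{\langle n,l\rangle}$ at a point where $\chi=1$. The orbit visits all these intervals, so this is equivalent to $(n,y)\in S$. Lemma 4 at level $i+1$, with $\xi=(x,y,\omega)$, completes the induction.

**(b)** Apply (a) to $\{0\}\times B$, obtaining $f_0$. Since $I_0=(3/2,2)$, the nonnegative function

$$f_1=\min\{f_0,\ (x-3/2)^+,\ (2-x)^+\}$$

is positive exactly on $I_0\times B$. Two applications of Lemma 3(b) show that, for small $\rho$,

$$f(x)=\sum_{t\ge0}\rho^t\Big(f_1\big((5/4)^tx\big)+f_1\big((4/5)^tx\big)\Big)$$

belongs to $\mathcal F_i$. The endpoints of $I_0$ have ratio $4/3>5/4$, so every sequence $((5/4)^tx)_{t\in\mathbb Z}$ meets $I_0$. Hence $f(x,y)>0$ exactly when $y\in B$. ∎

### A.6 Proof of Theorem 1

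For (a), apply Lemma 1 with $U=V$ and $K=\{\pi:\pi(a)=1\}$.

For (b), apply Proposition 1(b) with $i=d$ and $B=Y\setminus C$. The resulting function $f$ has witness $f\mathbf e_d$. By Lemma 2, there is a problem in which $Q^\star(a)-Q^\star(b)$ is a positive multiple of $f\mathbf e_d$. Since $f\ge0$, action $b$ is optimal exactly when $f=0$, that is, when $y\in C$.

For (c), membership follows from (a). For hardness, use (b) with $m=0$. Then $Y$ is a single point, and a description of a $\Pi^0_d$ subset of $Y$ is a $\Pi^0_d$ sentence. The construction is computable from that sentence, and it makes $b$ optimal exactly when the sentence is true. ∎

### A.7 Problems with a Fixed Margin

Let $c^\circ$ and $\sigma$ be as in Appendix A.2, and put $\epsilon_0=\sigma/4$.

**Lemma 5.** *Let $f\in\mathcal F_i$ be nonnegative, where $i\ge1$ and $i\in\{d-1,d-2\}$. There is a problem whose unique optimal initial action is $a$ where $f>0$ and $b$ where $f=0$, with the following properties.*

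*(a) If $i=d-1$, every $\epsilon_0$-close policy takes the optimal initial action with probability at least $5/8$. Also, $V_d^\star$ is within $\sigma/16$ of $c_d^\circ-\sigma\mathbb 1[f>0]$.*

*(b) If $i=d-2$, every $\epsilon_0$-adequate policy takes the optimal initial action with probability at least $5/8$.*

*Proof.* Apply Lemma 2 to a witness for $f$, and let $\Delta$ be the difference in (4). Its first $i-1$ coordinates vanish, and $\Delta_i$ is a positive multiple of $f$. Set $z=-\mathbf e_d$ in case (a), and $z=\mathbf e_d-\mathbf e_{d-1}$ in case (b).

Add a new initial state with actions $a$ and $b$. Give each action its former initial transitions, with probabilities multiplied by a rational $\delta\in(0,1/2]$. Using fresh chains, also give $a$ an exit of contribution $c^\circ+\sigma z$, and give $b$ one of contribution $c^\circ$. The total mass is at most $\kappa$.

Values are uniformly bounded. For small $\delta$, every prior and policy therefore satisfy

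$$\|V^\pi-c^\circ-\pi(a)\sigma z\|_\infty\le\sigma/16,\qquad\|\delta\Delta\|_\infty\le\sigma/8. \tag{8}$$

The new difference $Q^\star(a)-Q^\star(b)$ is $\delta\Delta+\sigma z$. If $f>0$, its first nonzero coordinate is coordinate $i$, which is positive. If $f=0$, it is coordinate $i+1$, which is negative because $z_{i+1}=-1$. This identifies the optimal action, and (8) gives the claim about $V_d^\star$.

Suppose $\pi$ takes the other action with probability $p$. In case (a), (8) gives $|V_d^\pi-V_d^\star|\ge p\sigma-\sigma/8$. In case (b), it gives $V_j^\star-V_j^\pi\ge p\sigma-\sigma/8$, where $j=d$ if $f>0$ and $j=d-1$ otherwise. In each case the left side is at most $\sigma/4$ by hypothesis, so $p\le3/8$. ∎

### A.8 Proof of Theorem 2

By (H2), choose a $\Sigma^0_{d-1}$ set $B\subseteq(0,1)$ that is not $\boldsymbol\Pi^0_{d-1}$. Apply Proposition 1(b) with $m=1$, and then Lemma 5(a). This gives a problem with three environments. Consider the priors $(1,1,y)$ with $y\in(0,1)$.

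**(a)** By the hypothesis and Lemma 5, $y\in B$ exactly when some maximizer has $\pi(a)\ge1/2$. Lemma 1 gives $B\in\boldsymbol\Pi^0_k$, so $k\ge d$.

**(b)** Let $C_n$ be the set of $y$ for which some maximizer of $U^{(n)}$ has $\pi(b)\ge1/2$. It is $\boldsymbol\Pi^0_k$ by Lemma 1. The hypothesis and Lemma 5 give

$$(0,1)\setminus B=\bigcup_{n_0}\bigcap_{n\ge n_0}C_n.$$

Thus $B\in\boldsymbol\Pi^0_{k+1}$, so $k\ge d-1$.

**Sufficiency.** For (a), use $U=V$. For (b), use

$$U^{(n)}=(V_1,\dots,V_{d-2},\,V_{d-1}+V_d/n).$$

Fix a prior, and let $\pi_n$ be any maximizer of $U^{(n)}$. It is optimal in the first $d-2$ coordinates, so $V_{d-1}^{\pi_n}\le V_{d-1}^\star$. Comparing it with an optimal policy gives $V_d^{\pi_n}\ge V_d^\star$ and $V_{d-1}^{\pi_n}\ge V_{d-1}^\star-O(1/n)$. Every limit point of $(\pi_n)$ is therefore optimal. By compactness, $V^{\pi_n}\to V^\star$ for every choice of maximizers.

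**(c)** Let $S\subseteq\mathbb N$ be $\Sigma^0_{d-1}$-complete. Apply Proposition 1(a) with $m=0$, and then Lemma 5(a).

Prepend a waiting state with one action and three observable moves, each emitting $e_0$. Two moves return to waiting, with probabilities $(\kappa/8,3\kappa/8)$ and $(\kappa/4,\kappa/8)$ in $(P_0,P_1)$. The third enters the former initial state, with probability $\kappa/4$ in both environments.

Starting from the uniform prior, the posterior odds on entry can be any $3^j2^{-l}$ with $j,l\ge0$. These numbers are dense in $(0,\infty)$. We can therefore compute a history $h_n$ that enters with odds in $I_n$.

This history has positive probability under every policy, and $G^{|h_n|}$ preserves strict inequalities. An optimal policy must consequently act optimally after $h_n$. It chooses $a$ there if $n\in S$, and $b$ otherwise.

Suppose all maximizers of a computable $U:\mathcal P\to\mathbb R^k$ are optimal. Then $n\in S$ exactly when some maximizer has $\pi(a\mid h_n)\ge1/2$. By the uniformity in Lemma 1, $S$ is $\Pi^0_k$. Now (H1) gives $k\ge d$. ∎

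### A.9 Proof of Theorem 3

**Upper bounds.** Part (a) is the last statement of Lemma 1.

For (b), use $0^{(d-2)}$ to find rationals $q_j\in(V_j^\star-\epsilon/2,\,V_j^\star)$ for all $j<d$. Truncate the horizon and discretize the action probabilities. This computably gives a finite list of policies with rational estimates $\hat V^\pi$, such that each estimate is within $\epsilon/8$ of its policy's value and every attainable value vector is within $\epsilon/4$ of some estimate.

Among the listed policies with $\hat V_j^\pi\ge q_j-\epsilon/4$ for all $j<d$, return one with the largest $\hat V_d^\pi$. A listed policy whose estimate is within $\epsilon/4$ of $V^\star$ passes this filter. The returned policy therefore loses at most $3\epsilon/8$ in coordinate $d$, and at most $7\epsilon/8$ in each other coordinate.

**Lower bounds.** There is nothing to prove in (a) when $d=1$, or in (b) when $d=2$. Otherwise, let $i=d-1$ for (a) and $i=d-2$ for (b). Take a $\Sigma^0_i$-complete set $S$, apply Proposition 1(a) with $m=0$, and then apply Lemma 5. Let $x_n$ be the midpoint of $I_n$, and use the prior $(1,x_n)$.

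In (a), $V_d^\star$ is within $\sigma/16$ of $c_d^\circ-\sigma\mathbb 1[n\in S]$. An estimate with error at most $\epsilon_0$ therefore decides whether $n\in S$. In (b), an $\epsilon_0$-adequate policy has $\pi(a)\ge5/8$ if $n\in S$, and $\pi(a)\le3/8$ otherwise. This also decides $S$. By (H1), $S$ computes $0^{(i)}$. ∎

### A.10 Proof of Corollary 1

Put the sentence in $\Pi^0_d$ form for some $d\ge1$, and take $\kappa=1/2$. The construction for Theorem 1(c) uses only an event $e_0$ with its matrix $G$, and $d$ chains whose values form a basis. It is effective in these data.

Restrict the utility of Example 3 to its first $d$ coordinates. Take $e_0=\mathrm{ok}$, so that $r(e_0)=0$ and $G=I$. For $j\le d$, the chain for $\dagger^j$ has value $-(\kappa,\kappa^2,\dots,\kappa^j,0,\dots,0)$, and these vectors form a basis.

An episode in the resulting problem enters at most one chain, so it contains at most $d$ violations. All later utility coordinates vanish, and the full preference agrees with its first $d$ levels. Action $b$ is therefore optimal exactly when the sentence is true. ∎
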